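\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\II{\mathbb{I}}
\def\JJ{\mathbb{J}}
\def\RR{\mathbb{R}}
\def\TT{\mathsf{T}}
\def\FF{\mathcal{F}}
\def\one{\mathbf{1}}
\def\vt{\vartheta}
\def\ve{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle_r}

\begin{document}
\title{On an Adaptive Multi-step Estimator-process for Recurrent Markov Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study on-line estimation of the finite-dimensional parameter of a nonlinear
autoregression. We construct an estimator-process which reads each observation
once, stores a fixed number of variables and needs no learning interval. The
noise density may be unknown and needs only finite Fisher information. The
sequence need only be Harris recurrent, so it may have no stationary law. We
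prove a functional limit theorem, asymptotic normality under an observable
normalization, and asymptotic efficiency. If the noise is known to be symmetric,
or if the sequence is null recurrent, the limit variance is the same as for a
known density. Two examples are given.
\end{abstract}

\section{Introduction}

This paper deals with on-line estimation of the parameter of a Markov sequence
as the number of observations grows. We observe $X_0,X_1,\ldots$, where
\begin{equation}\label{model}
X_j=S(\vt,X_{j-1})+\ve_j,\qquad j\ge1 .
\end{equation}
The function $S$ is known and $\vt$ belongs to an open, bounded, convex set
$\Theta\subset\RR^d$. The $\ve_j$ are i.i.d.\ with density $g$ and independent
of $X_0$. We look for an {\it estimator-process} $(\vt_k^\star)_{k\ge1}$ which is
cheap to update and asymptotically as good as the maximum likelihood estimator
(MLE).

Kutoyants and Motrunich \cite{KM} built such processes from the one-step
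procedure of Le Cam \cite{LC}. They suppose that the sequence is stationary,
that $g$ is known and positive, and that $g$ and $S(\cdot,x)$ have three
derivatives. They also require a $\sqrt N$-consistent estimator on a learning
interval of length $N=[n^\delta]$, where $n$ is the horizon. Their Theorems 1
and 2 state that one scoring step if $\delta>1/2$, or two if $\delta>1/4$, give
\begin{equation}\label{old}
\sqrt k\,(\vt^\star_k-\vt)\Longrightarrow{\cal N}(0,\II^{-1}),\qquad k=[sn],\quad 0<s\le1,
\end{equation}
and efficiency for bounded losses. Here $\II$ is the Fisher information matrix.
We improve this result in four respects, with one procedure.
\begin{itemize}
\item The density $g$ may be unknown. We treat three cases: $g$ is known
(Case K), $g$ is only known to be even (Case E), and $g$ is entirely unknown
(Case U).
\item Stationarity is replaced by Harris recurrence, positive or null. No mixing
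rate and no regular variation of return times is assumed.
\item No learning interval, horizon or external preliminary estimator is used.
Each observation is read once and $O(d^2)$ variables are stored.
\item One derivative of $S$ and finite Fisher information of $g$ are enough, and
\eqref{old} becomes a functional limit theorem.
\end{itemize}

Let us describe the closest earlier work. Scoring steps from slow preliminary
estimators are studied in \cite{KU,K17,Lin,BE}. Efficient recursive estimation
with a known likelihood is treated by Fabian \cite{F78}, who guides the recursion
by an auxiliary consistent estimator, and for dependent data by Sharia
\cite{Sh}. See \cite{Ng} for a recent version with given moment conditions. For
independent observations, Fabian \cite{F73} made the Robbins--Monro procedure
efficient without knowing the error density, and Nevel'son \cite{Ne} estimated a
location parameter recursively under finite Fisher information alone. For
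ergodic autoregressions with unknown $g$, efficient estimators are due to Drost,
Klaassen and Werker \cite{DKW} and Koul and Schick \cite{KS}; the explosive
linear case is in \cite{KP}. These estimators use the stored sample and a
preliminary estimator with the optimal rate. In the null recurrent setting,
efficiency is known for certain fully parametric diffusions \cite{HK}, through
limit theorems which require regular variation \cite{HL}. Li, Tj{\o}stheim and
Gao \cite{LTG} study least squares with a Harris recurrent regressor, with errors
independent of the chain, which excludes \eqref{model}. We know of no earlier
efficient estimator, even off-line, for general null recurrent models
\eqref{model} with unknown $g$.

Several ingredients are borrowed. Blocks of geometrically growing length with a
frozen center are used in \cite{FGKS}, sums of linearized estimating equations in
\cite{LX}, and estimation by pairwise tests in \cite{Bi}. The criterion for
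choosing a score function is that of Cox \cite{Cox}. The order of occupation
times in Step 6 below is known from Chen \cite{Ch}, and asymptotic independence
of the kind proved there goes back to Kesten \cite{Ke}.

We now introduce the information matrix. A dot denotes the gradient in the
parameter. Put $\psi=-g'/g$ on $\{g>0\}$ and $I_g=\int\psi^2g$. Let $\mu$ be the
invariant measure of \eqref{model}, and write $\mu(f)=\int f\,{\rm d}\mu$. In
Case U with $\mu$ finite, let $m=\mu(\dot S(\vt,\cdot))/\mu(\RR)$. In all other
situations let $m=0$. Define
\begin{equation}\label{info}
h(x)=\dot S(\vt,x)-m,\qquad \II=I_g\,\mu(hh^\TT),\qquad
M_k=\sum_{j=1}^kh(X_{j-1})\psi(\ve_j).
\end{equation}
For $m=0$ these are the Fisher information and the score of the model with known
$g$. Thus not knowing $g$ will cost nothing in Case E, nor in Case U when the
sequence is null recurrent.

\section{Main result}

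The following conditions concern only the true pair $(\vt,g)$. The law of $X_0$
is arbitrary.

{\it Conditions} ${\cal H}$.
\begin{enumerate}
\item {\it The density $g$ is absolutely continuous and $I_g<\infty$.}
\item {\it The sequence is Harris recurrent: it has a $\sigma$-finite invariant
measure $\mu\ne0$, and from every starting point it a.s.\ visits each set of
positive measure infinitely often. A Borel function $w:\RR\to(0,1]$ with
$\mu(w)<\infty$ is given. We normalize $\mu$ by $\mu(w)=1$.}
\item {\it $S$ is measurable, $S(\cdot,x)\in{\cal C}^1(\bar\Theta)$, and
$R(x)=\max_{\theta\in\bar\Theta}|\dot S(\theta,x)|$ belongs to $L^2(\mu)$.}
\item {\it For $\theta\in\bar\Theta\setminus\{\vt\}$ and $v\ne0$, neither
$S(\theta,\cdot)-S(\vt,\cdot)$ nor $v^\TT\dot S(\vt,\cdot)$ is $\mu$-a.e.\ zero
(Cases K, E), respectively $\mu$-a.e.\ constant (Case U).}
\end{enumerate}
By the last condition $\II$ is positive definite. For a positive recurrent
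sequence one may take $w\equiv1$, and then $\mu$ is the stationary law.

The conditions of \cite{KM} imply conditions 1, 2 and 4 in Case K, on any open
convex set containing $\vt$ with closure in $\Theta$. Indeed, a positive
transition density and a stationary law give Harris recurrence, and a consistent
estimator gives identifiability. Their envelope for the score implies condition 3
when $\inf_t\Ex\psi(\ve_1+t)^2>0$, as for Gaussian noise. In general condition 3
takes the place of their three envelope conditions.

We construct the estimator-process in three parts, which run simultaneously. Time
is measured by the observable clock $A_k$ and cut into blocks $B_r$, $r\ge1$:
\begin{gather*}
A_k=\sum_{j=1}^kw(X_{j-1}),\qquad T(t)=\max\{k\ge0:A_k\le t\},\\
B_r=\{j:\ 2^r-2<A_j\le2^{r+1}-2\}.
\end{gather*}
Let $\kappa=0$ in Cases K, E and $\kappa=1$ in Case U. For sequences $U_j,V_j$ put
$$
\av{U}=\frac{\sum_{j\in B_r}w(X_{j-1})U_j}{\sum_{j\in B_r}w(X_{j-1})},\qquad
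\av{U,V}=\av{UV^\TT}-\kappa\av{U}\av{V}^\TT .
$$

{\it Preliminary estimator-process.} Let $\chi(y)=\arctan y-\Ex\arctan\ve_1$ in
Case K and $\chi(y)=\arctan y$ otherwise. Fix any $\bar\vt_1\in\bar\Theta$ and
trial points $\theta_r\in\bar\Theta$ such that $(\theta_{2r})$ is dense. For
$j\in B_r$ put
$$
e_j=X_j-S(\bar\vt_r,X_{j-1}),\quad \tilde e_j=X_j-S(\theta_r,X_{j-1}),\quad
H_j=\dot S(\bar\vt_r,X_{j-1}).
$$
The points $\bar\vt_r$ and $\theta_r$ are compared through
$$
D_r=\av{\arctan(e-\tilde e),\,\chi((e+\tilde e)/2)} .
$$
If $r$ is even and $D_r>2^{-r/4}$, we {\it jump}: $\bar\vt_{r+1}=\theta_r$.
Otherwise we make the scoring step
\begin{equation}\label{step}
\bar\vt_{r+1}=\Pi\Big(\bar\vt_r+\big(\av{\chi'(e)}\av{H,H}\big)^{-1}\av{H,\chi(e)}\Big).
\end{equation}
Here $\Pi$ is the projection on $\bar\Theta$. The inverse of a singular matrix is
always read as zero.

{\it Score function.} Take a countable family of compactly supported ${\cal C}^2$
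functions which contains $0$ and is dense in ${\cal C}_0(\RR)$, for instance cubic
splines with rational knots and coefficients. Let ${\cal B}$ consist of these
functions in Case U, of their odd parts in Case E, and of their versions centered
under $g$ in Case K. In every case $\psi$ lies in the $L^2(g)$-closure of
${\cal B}$. If $\kappa=0$, then $\Ex\chi(\ve_1)=0$ and $\Ex b(\ve_1)=0$ for all
$b\in{\cal B}$.

Put $K_r=2^{r/10}$. Fix a sequence $\beta_r\in{\cal B}$ in which every element of
${\cal B}$ occurs infinitely often and
$|\beta_r|,|\beta_r'|,|\beta_r''|\le K_r$. It is obtained by listing ${\cal B}$
with repetitions and replacing by $0$ the terms that violate the bound. Start
from $b_1=0$, $\lambda_1=0$. Let $b_{r+1}$ be whichever of $b_r,\beta_r$ gives the
smaller value of $\av{b(e)^2-2b'(e)}$, keeping $b_r$ in a tie, and let
$\lambda_{r+1}=\av{b_{r+1}'(e)}$.

{\it One-step correction.} For $j\in B_r$ put
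\begin{equation}\label{filter}
G_j=H_j\one_{\{|H_j|\le K_r\}},\qquad Z_j=G_j-\kappa\bar G_j,\qquad
\bar G_{j+1}=\bar G_j+\frac{G_j-\bar G_j}{K_r},
\end{equation}
where $\bar G$ is reset to $0$ at the first index of each block. With $r=r(j)$
denoting the block of $j$, define
\begin{equation}\label{est}
\JJ_k=\sum_{j=1}^k\lambda_rZ_jH_j^\TT,\qquad
\vt_k^\star=\JJ_k^{-1}\sum_{j=1}^kZ_j\big(b_r(e_j)+\lambda_rH_j^\TT\bar\vt_r\big).
\end{equation}
In Case U the filter \eqref{filter} makes the sums of the $Z_j$ telescope. This
removes the unknown mean of $b_r(\ve_j)$, however many observations the block
contains.

\subsection{Case of a recurrent sequence}

\begin{theorem}\label{T1}
Under Conditions ${\cal H}$, in each of the Cases K, E, U, we have
$\vt_k^\star\to\vt$ and $\JJ_k/A_k\to\II$ a.s., and
\begin{equation}\label{exp}
\max_{k\le T(t)}\big|A_k(\vt_k^\star-\vt)-\II^{-1}M_k\big|=o_P(\sqrt t),\qquad t\to\infty .
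\end{equation}
In $D[0,1]$, with ${\cal W}$ a standard $d$-dimensional Wiener process,
\begin{equation}\label{fclt}
\sqrt t\,s\,\big(\vt^\star_{T(st)}-\vt\big)\Longrightarrow\II^{-1/2}{\cal W}(s).
\end{equation}
At nonrandom times $n\to\infty$,
\begin{equation}\label{clt}
\sqrt{A_n}\,(\vt_n^\star-\vt)\Longrightarrow{\cal N}(0,\II^{-1}),\qquad
(\vt_n^\star-\vt)^\TT\JJ_n(\vt_n^\star-\vt)\Longrightarrow\chi^2_d .
\end{equation}
\end{theorem}

For $w\equiv1$ we have $A_k=k$ and $T(t)=[t]$, so \eqref{old} is a special case.

{\bf Proof.} The words ``for large $r$'' mean a.s.\ for all $r$ beyond a random
index. Limits and $o(\cdot)$ in $r$ are also almost sure. The letters $c,C$ denote
nonrandom positive constants. For a function $f$ of the state, such as $h$ or $R$,
we write $f_j=f(X_{j-1})$. We write $Y_r=O_*(y_r)$ if $|Y_r|\le\xi_ry_r$ for large
$r$, where $\sup_r\Ex\xi_r^2<\infty$. By the Borel--Cantelli lemma, $\xi_r\le r$
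for large $r$.

{\it Step 1: ergodic and martingale bounds.} Since $g$ is continuous, it is at
least some $g_0>0$ on an interval. The function $S(\vt,\cdot)$ maps some set $E$
with $\mu(E)>0$ into an interval of half that length. Hence
$g(y-S(\vt,x))\ge g_0\one_E(x)\one_{E'}(y)$ for an interval $E'$. Take
independent uniform variables $U_j$ on $[0,1]$, independent of the chain, and let
$\FF_j=\sigma(X_i,U_i:i\le j)$. Call $j$ a regeneration time if
$U_jg(\ve_j)<g_0\one_E(X_{j-1})\one_{E'}(X_j)$.

This is the usual splitting \cite{Nu}. The regeneration times
$\rho_1<\rho_2<\cdots$ are finite stopping times, the cycles
${\cal C}_i=(X_{\rho_i},\ldots,X_{\rho_{i+1}-1})$ are i.i.d., and the mean
occupation measure of a cycle is $c_0\mu$ with $0<c_0<\infty$.

Let $\Pb_\mu$ be the $\sigma$-finite path measure with initial measure $\mu$. Let
$F_j=F(X_{j-1},\ldots,X_{j+L-1})$ with $\Ex_\mu|F_1|<\infty$. The sums of $F_j$
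over $\rho_i<j\le\rho_{i+1}$ are stationary and $L$-dependent, with mean
$c_0\Ex_\mu F_1$. The strong law, applied to $F^+$, $F^-$ and $w$, gives
$A_{\rho_l}/l\to c_0$ and
\begin{equation}\label{erg}
\frac1{A_k}\sum_{j\le k}F_j\to\Ex_\mu F_1,\qquad
2^{-r}\sum_{j\in B_r}F_j\to\Ex_\mu F_1,\qquad \max_{j\in B_r}|F_j|=o(2^r).
\end{equation}
The second relation follows from the first by subtraction, and the third from the
second applied to $|F|\one_{\{|F|>K\}}$. In particular $\av{f}\to\nu(f)$, where
$\nu=w\mu$ is a probability equivalent to $\mu$. If $F$ depends continuously on a
parameter in a compact set and has an integrable envelope, the convergence is
uniform. To see this, cover the set by finitely many balls on which the
oscillation of $F$ has a small integral.

The event $\{j\in B_r\}$ belongs to $\FF_{j-1}$, and on it
$\bar\vt_r,b_r,\lambda_r,H_j,Z_j$ are $\FF_{j-1}$-measurable. Let $\eta_j$ be
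martingale differences with finite $v_j=\Ex(|\eta_j|^2|\FF_{j-1})$. Stopping
before the sum of the $v_j$ exceeds a given level and using Doob's inequality, we
obtain
\begin{align}
\sum_{j\in B_r}v_j\le C2^r\ \text{for large }r\quad&\Rightarrow\quad
\max_k\Big|\sum_{j\in B_r,\,j\le k}\eta_j\Big|=O_*(2^{r/2}),\label{m1}\\
\sum_{j\in B_r}v_j=o(2^r)\quad&\Rightarrow\quad
\max_{k\le T(t)}\Big|\sum_{j\le k}\eta_j\Big|=o_P(\sqrt t).\label{m2}
\end{align}

{\it Step 2: the preliminary process.} Put $u_r=\vt-\bar\vt_r$, $t_r=|u_r|$ and
$s_r=|\theta_r-\vt|$. We prove that
\begin{equation}\label{prel}
t_r=O_*(2^{-r/2}).
\end{equation}
Let $\Delta^\theta(x)=S(\vt,x)-S(\theta,x)$, so that
$|\Delta^\theta|\le R|\theta-\vt|$. For $j\in B_r$ let
$\Delta_j=\Delta^{\bar\vt_r}(X_{j-1})$, so that $e_j=\ve_j+\Delta_j$. The function
$p(y)=\Ex\chi(\ve_1+y)-\Ex\chi(\ve_1)$ satisfies $p(0)=0$, $0<p'\le1$ and
$|p''|\le1$.

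We first study the jumps. Define
$$
\Phi_r(\theta,\theta')=\av{\arctan(\Delta^\theta-\Delta^{\theta'}),\,
p((\Delta^\theta+\Delta^{\theta'})/2)}=-\Phi_r(\theta',\theta).
$$
The constant $\Ex\chi(\ve_1)$ is zero if $\kappa=0$ and is removed by the
centering if $\kappa=1$. Hence \eqref{m1} and $w^2\le w$ give
$D_r=\Phi_r(\bar\vt_r,\theta_r)+O_*(2^{-r/2})$.

Write $\theta=\vt-tv\in\bar\Theta$ with $t\ge0$, $|v|=1$. These pairs $(t,v)$
form a compact set. The functions $t^{-1}\arctan\Delta^\theta$ and
$t^{-1}p(\Delta^\theta/2)$ are bounded by $R$. They extend continuously to $t=0$,
with values $v^\TT\dot S(\vt,\cdot)$ and $p'(0)v^\TT\dot S(\vt,\cdot)/2$. So
$t^{-2}\Phi_r(\theta,\vt)$ converges uniformly to a continuous function of $(t,v)$.
The limit is the $\nu$-mean of their product if $\kappa=0$, and their
$\nu$-covariance if $\kappa=1$. Both are strictly increasing functions, vanishing
at zero, of one variable: $\Delta^\theta$ if $t>0$, and $v^\TT\dot S(\vt,\cdot)$
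if $t=0$. By condition 4 the limit is positive everywhere. Thus for large $r$ we
have $\Phi_r(\theta,\vt)\ge ct^2$ for all $\theta$.

With $s=|\theta'-\vt|$, the Cauchy--Schwarz inequality gives
$|\Phi_r(\theta,\theta')-\Phi_r(\theta,\vt)|\le\av{R^2}\,s(t+s)$. Therefore
$\Phi_r(\theta,\theta')\ge ct^2-Cs^2$. By antisymmetry, for large $r$,
\begin{equation}\label{duel}
ct_r^2-Cs_r^2-r2^{-r/2}\le D_r\le Ct_r^2-cs_r^2+r2^{-r/2}.
\end{equation}
So there is $C_1\ge1$ such that, for large even $r$,
\begin{equation}\label{jump}
\text{jump}\ \Rightarrow\ s_r\le C_1t_r,\qquad
\text{no jump}\ \Rightarrow\ t_r\le C_1(s_r+2^{-r/8}).
\end{equation}

Next we study the scoring step. Let
$$
\omega_\delta(x)=\sup_{|\theta-\vt|\le\delta}|\dot S(\theta,x)-\dot S(\vt,x)|
+\min\{R(x),\delta R(x)^2\}.
$$
By dominated convergence, $\bar\omega_\delta=\delta+\mu(\omega_\delta^2)^{1/2}\to0$
as $\delta\to0$. Since $|p(y)-p'(0)y|\le\min(|y|,y^2)$, for $t_r\le\delta$ we have
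\begin{equation}\label{lin}
\max\big\{|\Delta_j-H_j^\TT u_r|,\ |p(\Delta_j)-p'(0)H_j^\TT u_r|\big\}
\le2t_r\,\omega_\delta(X_{j-1}).
\end{equation}
Let $\Sigma$ be the limit of $\av{\dot S(\vt,\cdot),\dot S(\vt,\cdot)}$. It is
positive definite by condition 4. By \eqref{erg}, \eqref{m1} and \eqref{lin}, for
large $r$ with $t_r\le\delta$,
\begin{gather*}
|\av{H,H}-\Sigma|+|\av{\chi'(e)}-p'(0)|\le C\bar\omega_\delta,\\
|\av{H,\chi(e)}-p'(0)\av{H,H}u_r|\le C\bar\omega_\delta t_r+O_*(2^{-r/2}),
\end{gather*}
where $C$ does not depend on $\delta$. Fix $\delta$ small enough. The projection
does not increase the distance to $\vt$, so for large $r$
\begin{equation}\label{contr}
t_r\le\delta\ \text{and no jump}\quad\Rightarrow\quad
t_{r+1}\le\frac{t_r}{4C_1}+\xi_r2^{-r/2},
\end{equation}
with $\sup_r\Ex\xi_r^2<\infty$.

By density there are arbitrarily large even $r$ with $s_r\le\delta/(2C_1)$. For
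such $r$, \eqref{jump} and \eqref{contr} give $t_{r+1}\le\delta$, whether or not
we jump. If $r$ is large and odd and $t_r\le\delta$, they give
$$
t_{r+1}\le\frac{t_r}{4C_1}+r2^{-r/2}\le\delta,\qquad
t_{r+2}\le\frac{t_r}4+2C_1r2^{-r/2}\le\delta .
$$
By induction $t_r\le Cr2^{-r/2}$ for large $r$. Then \eqref{duel} shows that the
jumps stop. Iterating \eqref{contr}, we get for large $r$
$$
2^{r/2}t_r\le1+C\sum_{i<r}(\sqrt2/4)^{r-i}\xi_i ,
$$
which proves \eqref{prel}.

{\it Step 3: the score function.} Let $\|\cdot\|_g$ be the norm of $L^2(g)$. For
$b\in{\cal B}$, integration by parts gives $\int b'g=\int b\psi g$. Hence
$$
Q(b):=\int(b^2-2b')g=\|b-\psi\|_g^2-I_g .
$$
Let $b\in\{b_r,\beta_r\}$, and let $\phi$ be $b^2-2b'$ or $b'$. Then
$|\phi|,|\phi'|\le4K_r^2$. By \eqref{m1} and \eqref{prel}, for large $r$,
$$
\Big|\av{\phi(e)}-\int\phi g\Big|\le4K_r^2t_r\av{R}+K_r^2O_*(2^{-r/2})\le2^{-r/4}.
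$$
Thus $Q(b_r)\le Q(\beta_i)+2\sum_{l\ge i}2^{-l/4}$ for large $i$ and all $r>i$.
Every element of ${\cal B}$ equals $\beta_i$ for arbitrarily large $i$. Therefore
\begin{equation}\label{score}
\|b_r-\psi\|_g\to0,\qquad \int b_r'g\to I_g,\qquad\lambda_r\to I_g .
\end{equation}

{\it Step 4: the filter.} We prove that
\begin{equation}\label{Z}
\sum_{j\in B_r}|Z_j-h_j|^2=o(2^r).
\end{equation}
Put $\dot S_j=\dot S(\vt,X_{j-1})$. For any fixed $\delta,K$ and large $r$, both
$|H_j-\dot S_j|$ and $|G_j-\dot S_j|$ are at most
$(\omega_\delta+R\one_{\{R>K\}})(X_{j-1})$. Hence
\begin{equation}\label{G}
\sum_{j\in B_r}\big(|H_j-\dot S_j|^2+|G_j-\dot S_j|^2\big)=o(2^r).
\end{equation}
This proves \eqref{Z} for $\kappa=0$.

Let $\kappa=1$. Restrict all sequences to $B_r$ and extend them by zero. Let $j_0$
be the first index of $B_r$, $\gamma=1/K_r$, and
$\varphi_l=\gamma(1-\gamma)^{l-1}$ for $l\ge1$. On $B_r$,
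$$
\bar G_j-m=(\varphi*(G-\dot S))_j+(\varphi*h)_j-(1-\gamma)^{j-j_0}m .
$$
By Young's inequality and \eqref{G}, the first term has squared $\ell^2$-norm
$o(2^r)$. That of the last term is at most $K_r|m|^2=o(2^r)$.

For the middle term, let $\upsilon$ be the uniform law on $\{0,\ldots,L-1\}$. A
unit shift changes $\varphi$ by $2\gamma$ in $\ell^1$. So
$\|\varphi-\varphi*\upsilon\|_1\le2L\gamma$ and
$$
\|\varphi*h\|_2\le\|\upsilon*h\|_2+2L\gamma\|h\|_2 .
$$
At most $2L$ windows in $\upsilon*h$ cross an end of $B_r$, and each contributes
at most $\max_{B_r}|h_j|^2=o(2^r)$. By \eqref{erg},
$$
\limsup_r2^{-r}\|\varphi*h\|_2^2\le\Ex_\mu\Big|\frac1L\sum_{l=0}^{L-1}h(X_l)\Big|^2 .
$$
For a Harris recurrent chain the shift preserves $\Pb_\mu$ and is ergodic. By von
Neumann's theorem the last average converges in $L^2(\Pb_\mu)$ to a constant as
$L\to\infty$. If $\mu$ is finite, the constant is zero because $\mu(h)=0$. If
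$\mu$ is infinite, it is zero because it is square integrable. This proves
\eqref{Z}.

{\it Step 5: the expansion.} We have $\mu(h\dot S(\vt,\cdot)^\TT)=\mu(hh^\TT)$,
since $m=0$ or $\mu(h)=0$. By \eqref{score}--\eqref{G} and the Cauchy--Schwarz
inequality, $\sum_{B_r}|\lambda_rZ_jH_j^\TT-I_gh_j\dot S_j^\TT|=o(2^r)$. Hence
$\JJ_k/A_k\to\II$ a.s.

Let $q_r(y)=\int b_r(z+y)g(z)\,{\rm d}z$. Once $\JJ_k$ is invertible,
\begin{equation}\label{dec}
\JJ_k(\vt_k^\star-\vt)=M_k+\sum_{j\le k}\eta_j+\sum_{j\le k}d_j,
\end{equation}
where
$$
\eta_j=Z_j\big(b_r(e_j)-q_r(\Delta_j)\big)-h_j\psi(\ve_j),\qquad
d_j=Z_j\big(q_r(\Delta_j)-\lambda_rH_j^\TT u_r\big).
$$
Since $\Ex\psi(\ve_1)=0$, the term $\eta_j$ is the conditionally centered version of
$$
Z_j\big(b_r(e_j)-b_r(\ve_j)\big)+Z_j(b_r-\psi)(\ve_j)+(Z_j-h_j)\psi(\ve_j).
$$
As $|Z_j|\le2K_r$, we have
$$
\Ex(|\eta_j|^2|\FF_{j-1})\le12K_r^4t_r^2R_j^2+3|Z_j|^2\|b_r-\psi\|_g^2+3I_g|Z_j-h_j|^2 .
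$$
The sum of these bounds over $B_r$ is $o(2^r)$, so \eqref{m1} and \eqref{m2} apply.

By Taylor's formula and $|q_r''|\le K_r$,
$$
\big|d_j-q_r(0)Z_j-Z_j(q_r'(0)\Delta_j-\lambda_rH_j^\TT u_r)\big|\le K_r^2t_r^2R_j^2 .
$$
If $\kappa=0$, then $q_r(0)=0$. If $\kappa=1$, then $|q_r(0)|\le K_r$ and
$Z_j=K_r(\bar G_{j+1}-\bar G_j)$, with $\bar G_{j+1}$ taken before any reset. So the
partial sums of $q_r(0)Z_j$ within $B_r$ are bounded by $K_r^3$. By \eqref{lin}
with $\delta$ arbitrarily small, \eqref{score} and the Cauchy--Schwarz inequality,
$$
\sum_{j\in B_r}|Z_j|\,|q_r'(0)\Delta_j-\lambda_rH_j^\TT u_r|=o(2^r)\,t_r .
$$
Together with \eqref{prel} this gives, for large $r$,
$$
\max_k\Big|\sum_{j\in B_r,\,j\le k}d_j\Big|\le K_r^3+o(2^r)t_r+Cr^2K_r^2
\le o(1)\,2^{r/2}(1+\xi_r),
$$
with $\sup_r\Ex\xi_r^2<\infty$. Since
$\Ex\sum_{i\le r}2^{i/2}(1+\xi_i)\le C2^{r/2}$, we get
$\max_{k\le T(t)}|\sum_{j\le k}d_j|=o_P(\sqrt t)$.

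These bounds and \eqref{m1} show that the right side of \eqref{dec} is a.s.\
$O(r2^{r/2})$ for $k\in B_r$. Hence $\vt_k^\star\to\vt$ a.s.

Each $T(t)$ is a stopping time, because $A_{k+1}$ is $\FF_k$-measurable. By
\eqref{erg}, the predictable variation of $t^{-1/2}M_{T(st)}$ tends to $s\II$. The
Lindeberg condition follows from \eqref{erg} applied to
$\Ex\,|h(x)\psi(\ve_1)|^2\one_{\{|h(x)\psi(\ve_1)|>K\}}$, letting $K\to\infty$. The
martingale invariance principle \cite[Theorem VIII.3.33]{JS} gives
\begin{equation}\label{mfclt}
t^{-1/2}M_{T(st)}\Longrightarrow\II^{1/2}{\cal W}(s)\quad\text{in }D[0,\infty).
\end{equation}
In particular $\max_{k\le T(t)}|M_k|=O_P(\sqrt t)$, and \eqref{exp} follows from
\eqref{dec}. Since $t-1<A_{T(t)}\le t$, we also get \eqref{fclt}.

{\it Step 6: nonrandom times.} We show that there are numbers $a_n\to\infty$ such
that $\ln(A_n/a_n)$ is tight and, along any subsequence on which
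$A_n/a_n\Rightarrow\alpha$,
\begin{equation}\label{joint}
\big(A_n/a_n,\ M_n/\sqrt{A_n}\big)\Longrightarrow(\alpha,\ \II^{1/2}\zeta),
\end{equation}
where $\zeta$ is standard normal in $\RR^d$ and independent of $\alpha$. Then
\eqref{clt} follows from \eqref{exp} with $t=Ca_n$ and $C$ large. If $w\equiv1$,
take $a_n=n$ and use \eqref{mfclt}.

In general put
$$
\tau_i=\rho_{i+1}-\rho_i,\quad N_n=\max\{l:\tau_1+\cdots+\tau_l\le n\},\quad
a_n=\frac n{\Ex\min(\tau_1,n)} .
$$
By dominated convergence $a_n\to\infty$. Markov's inequality and Wald's identity,
both for the variables $\min(\tau_i,n)$, give $\Pb(N_n<l)\le l/a_n$ and
$\Ex(N_n+1)\le2a_n$. Also $A_n/N_n\to c_0$ a.s., since
$\rho_{N_n+1}\le n+\rho_1<\rho_{N_n+2}$. This proves tightness.

The variables $Y_i=M_{\rho_{i+1}}-M_{\rho_i}$ have the form
$y({\cal C}_i,{\cal C}_{i+1})$. By optional stopping they are centered and
orthogonal, with covariance $c_0\II$. Fix $L$ with $\Pb(\tau_1\le L)\ge1/2$, and
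let ${\cal G}=\sigma(\tau_i\one_{\{\tau_i>L\}},\,i\ge1)$. We shall approximate $N_n$
by a ${\cal G}$-measurable variable, and the $Y_i$ by variables independent of
${\cal G}$.

Let $\tau_i'=\tau_i$ if $\tau_i>L$, and $\tau_i'=\Ex(\tau_1|\tau_1\le L)$ otherwise.
Define $N_n'$ from $(\tau_i')$ as $N_n$ was defined from $(\tau_i)$. The differences
$\tau_i-\tau_i'$ are i.i.d., bounded and centered, and $\tau_i'\ge1$. Hence
$$
|N_n'-N_n|\le1+\max_{l\le N_n+1}\Big|\sum_{i\le l}(\tau_i-\tau_i')\Big|=o(N_n)\quad\text{a.s.}
$$
Thus $A_{\rho_{N_n'+1}}/A_n\to1$. As $w>0$, we have $T(A_k)=k$. So \eqref{mfclt}
with $t=a_n$ and the continuity of ${\cal W}$ give
\begin{equation}\label{MY}
M_n=\sum_{i\le N_n'}Y_i+o_P(\sqrt{a_n}).
\end{equation}

Let ${\cal C}_i'={\cal C}_i$ if $\tau_i\le L$. Otherwise let ${\cal C}_i'$ be a new
independent cycle conditioned to have length at most $L$. The ${\cal C}_i'$ are
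i.i.d.\ and independent of ${\cal G}$. Let $Y_i'$ be
$y({\cal C}_i',{\cal C}_{i+1}')$ minus its mean. The pair
$({\cal C}_1',{\cal C}_2')$ equals $({\cal C}_1,{\cal C}_2)$ with probability
tending to one as $L\to\infty$. Its law has density at most $4$ with respect to the
law of $({\cal C}_1,{\cal C}_2)$. By uniform integrability,
$\epsilon_L:=\Ex|Y_1-Y_1'|^2\to0$. Doob's inequality, for even and odd $i$
separately, gives
\begin{equation}\label{YY}
\Ex\max_{l\le l_0}\Big|\sum_{i\le l}(Y_i-Y_i')\Big|^2\le8l_0\epsilon_L,\qquad l_0\ge1 .
\end{equation}
Condition on ${\cal G}$ and apply the central limit theorem for $1$-dependent
sequences. It shows that $(N_n')^{-1/2}\sum_{i\le N_n'}Y_i'$ is asymptotically
${\cal N}(0,\Sigma_L)$ and asymptotically independent of $N_n'/a_n$. Moreover
$\Sigma_L\to c_0\II$, because $\epsilon_L\to0$. Use \eqref{MY}, \eqref{YY} and
tightness, and let first $n$ and then $L$ tend to infinity. This gives
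\eqref{joint}. \hfill$\square$

We turn to efficiency. With $a_n$ as in Step 6, let $\Pb_{n,u}$ be the law of
$(X_0,\ldots,X_n)$ when the parameter and the noise density are
$$
\vt_{n,u}=\vt+u/\sqrt{a_n},\qquad g_{n,u}(y)=g\big(y+m^\TT u/\sqrt{a_n}\big),
$$
and the law of $X_0$ is unchanged. The density moves only in Case U, where its
shifts are admissible. If $m=0$, the lower bound below therefore covers estimators
which know $g$. Let $W\ge0$ be a bounded, continuous, even loss function with
convex sublevel sets. With $\zeta$ standard normal and independent of the data, put
\begin{align*}
{\cal R}_{n,c}(\tilde\vt)&=\sup_{|u|\le c}\Ex_{n,u}W\big(\sqrt{a_n}(\tilde\vt_n-\vt_{n,u})\big),\\
{\cal R}_n^*&=\Ex\,W\big(\sqrt{a_n/A_n}\;\II^{-1/2}\zeta\big).
\end{align*}
For $w\equiv1$ the last quantity is the H\'ajek--Le Cam bound $\Ex W(\II^{-1/2}\zeta)$.

\begin{theorem}\label{T2}
Under Conditions ${\cal H}$, all estimators $\tilde\vt_n$ satisfy
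$$
\lim_{c\to\infty}\liminf_{n\to\infty}\big({\cal R}_{n,c}(\tilde\vt)-{\cal R}_n^*\big)\ge0,
$$
while ${\cal R}_{n,c}(\vt^\star)-{\cal R}_n^*\to0$ for every $c$.
\end{theorem}

{\bf Proof.} Let $u=u_n$ be bounded and $\Gamma_n=(A_n/a_n)\II$. Put
\begin{gather*}
z_j=S(\vt_{n,u},X_{j-1})-S(\vt,X_{j-1})-m^\TT u/\sqrt{a_n},\\
\gamma_j=\sqrt{\frac{g(\ve_j-z_j)}{g(\ve_j)}}-1,\qquad
\gamma_j^0=\frac{u^\TT h_j\psi(\ve_j)}{2\sqrt{a_n}} .
\end{gather*}
Sums and maxima below are over $j\le n$. For each $\delta$ and large $n$,
$|z_j-u^\TT h_j/\sqrt{a_n}|\le|u|\,\omega_\delta(X_{j-1})/\sqrt{a_n}$. By
\eqref{erg} and the tightness of $A_n/a_n$, the quantities
$$
\sum(z_j-u^\TT h_j/\sqrt{a_n})^2,\quad\max|z_j|,\quad\max|\gamma_j^0|,\quad
\sum(\gamma_j^0)^2-\tfrac14u^\TT\Gamma_nu
$$
tend to zero in probability. By condition 1, $\sqrt g$ has the $L^2$-derivative
$-\psi\sqrt g/2$. Hence $\sum\Ex((\gamma_j-\gamma_j^0)^2|\FF_{j-1})=o_P(1)$ and
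$$
\sum\Ex(\gamma_j|\FF_{j-1})=-\tfrac12\sum\big\|\sqrt{g(\cdot-z_j)}-\sqrt g\big\|_{L^2}^2
=-\tfrac18u^\TT\Gamma_nu+o_P(1).
$$
By Lenglart's inequality, $\sum(\gamma_j-\gamma_j^0)^2$ and the conditionally
centered sum of the $\gamma_j-\gamma_j^0$ are $o_P(1)$. Expanding the logarithm,
\begin{equation}\label{laq}
\ln\frac{{\rm d}\Pb_{n,u}}{{\rm d}\Pb_{n,0}}=2\sum\ln(1+\gamma_j)
=\frac{u^\TT M_n}{\sqrt{a_n}}-\frac12u^\TT\Gamma_nu+o_P(1).
\end{equation}
By \eqref{joint}, every subsequence has a further subsequence along which
$(M_n/\sqrt{a_n},\Gamma_n)\Rightarrow(\Gamma^{1/2}\zeta,\Gamma)$, where
$\Gamma=\alpha\II$ is positive definite and independent of $\zeta$. Along it the
family is locally asymptotically mixed normal, and
${\cal R}_n^*\to\Ex W(\Gamma^{-1/2}\zeta)$.

The minimax theorem for such families \cite[Chapter 7]{Ho} has two parts. First,
$\lim_c\liminf_n{\cal R}_{n,c}(\tilde\vt)\ge\Ex W(\Gamma^{-1/2}\zeta)$ for all
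estimators. Second, ${\cal R}_{n,c}(\tilde\vt)\to\Ex W(\Gamma^{-1/2}\zeta)$ for
every $c$ whenever
$\sqrt{a_n}(\tilde\vt_n-\vt)=\Gamma_n^{-1}M_n/\sqrt{a_n}+o_P(1)$.

By \eqref{exp}, $\vt_n^\star$ has this expansion, which proves the assertion about
$\vt^\star$. If the lower bound failed, there would be $\epsilon>0$ and
$n_1<n_2<\cdots$ with ${\cal R}_{n_i,i}(\tilde\vt)\le{\cal R}_{n_i}^*-\epsilon$. As
${\cal R}_{n,c}$ increases with $c$, this contradicts the first part along a further
subsequence. \hfill$\square$

\subsection{Case of a stationary sequence}

Theorem \ref{T2} uses shrinking neighborhoods, since Conditions ${\cal H}$ concern
a single point. In \cite{KM} efficiency is stated over fixed neighborhoods. That
form also holds if the stationary law depends continuously on the parameter.

\begin{theorem}\label{T3}
Fix $g$, and let Conditions ${\cal H}$ hold at $\vt_0$ with $w\equiv1$ and
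information matrix $\II_0$. Suppose that for $\vt$ near $\vt_0$ the sequence is
stationary with marginal law $\pi_\vt$, and that
$\int(1+R^2)\,{\rm d}|\pi_\vt-\pi_{\vt_0}|\to0$ as $\vt\to\vt_0$. Then for every
bounded continuous $W$,
$$
\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{|\vt-\vt_0|<\delta}
\Ex_\vt W\big(\sqrt n(\vt_n^\star-\vt)\big)=\Ex W(\II_0^{-1/2}\zeta).
$$
\end{theorem}

{\bf Proof.} Give the words ``for large $r$'' the following meaning. For every
$\eta>0$ there are a nonrandom $r_0$ and a neighborhood of $\vt_0$ such that, for
each $\vt$ in it, the assertion holds for all $r\ge r_0$ with
$\Pb_\vt$-probability at least $1-\eta$. Define limits and $o(\cdot)$ accordingly,
and take the moment bound in $O_*$ uniform in $\vt$.

We check \eqref{erg} in this sense, with $\mu=\pi_{\vt_0}$, for fixed $F$ bounded
by $C\sum_i(1+R(x_i)^2)$. Steps 2--5 use only such functions. We may take $F\ge0$.
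Given $\epsilon,\eta$, the ergodic theorem provides $l$ with
$$
\Ex_\vt\Big|\frac1l\sum_{j\le l}F_j-\Ex_{\vt_0}F_1\Big|<\epsilon\eta
$$
at $\vt=\vt_0$. As $\vt\to\vt_0$, the finite-dimensional laws converge in variation,
because shifts of $g$ are continuous in $L^1$. The assumption on $R$ gives uniform
integrability. So the inequality persists near $\vt_0$. Apply the maximal ergodic
inequality to consecutive groups of $l$ terms. With probability at least $1-\eta$,
the mean $k^{-1}\sum_{j\le k}F_j$ is within $\epsilon$ of $\Ex_{\vt_0}F_1$ for all
multiples $k$ of $l$. Since $F\ge0$, it is then within $2\epsilon$ for all $k$
beyond a nonrandom index. This proves \eqref{erg}. Its uniform version follows as
before, and the constants in \eqref{m1}, \eqref{m2} do not depend on $\vt$.

Now take $\mu,m,h,\Sigma,\dot S_j,\omega_\delta$ at $\vt_0$, and
$\Delta^\theta,u_r,s_r,\ve_j$ at the true value $\vt$. Steps 2--5 need three changes.
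\begin{itemize}
\item In the lower bound for $\Phi_r$, use the compact set of triples $(\vt,t,v)$
with $\vt$ in a closed ball around $\vt_0$. The limit function is continuous and is
positive for $\vt=\vt_0$. So it is bounded below if the ball is small.
\item For $|\vt-\vt_0|\le\delta$ and $t_r\le\delta$, the bounds involving
$\omega_\delta$ hold with $\omega_{2\delta}$.
\item The induction in Step 2 starts at the first sufficiently large even
$r\ge r_0$ with $|\theta_r-\vt_0|\le\delta/(4C_1)$. This nonrandom index serves all
$\vt$ with $|\vt-\vt_0|\le\delta/(4C_1)$.
\end{itemize}
The other inequalities are unchanged. A fixed number of initial blocks contributes
a uniformly tight term to the right side of \eqref{dec} and to $\JJ_k$. Hence, for
any $\vt_n\to\vt_0$, under $\Pb_{\vt_n}$,
$$
\sqrt n(\vt_n^\star-\vt_n)=\II_0^{-1}M_n/\sqrt n+o_P(1)\Longrightarrow{\cal N}(0,\II_0^{-1}).
$$
The conditions of the central limit theorem for this martingale array are those
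checked before \eqref{mfclt}. As the sequence $\vt_n$ is arbitrary, the theorem
follows. \hfill$\square$

\section{Examples}

We revisit the two models which \cite{KM} considered with standard Gaussian noise.
Now $g$ is any positive density satisfying condition 1, with mean zero and variance
$\sigma^2<\infty$. Then both chains are irreducible, compact sets are small, and an
invariant measure is equivalent to Lebesgue measure. The functions in condition 4
are continuous and nonconstant, so that condition holds. We write $P$ for the
transition operator and use the drift criteria of \cite[Chapters 9--11, 14]{MT}.

\subsection{Example 1.}
Let
$$
X_j=\frac{X_{j-1}^2}{1+\vt|X_{j-1}|}+\ve_j,\qquad\vt\in(2,5).
$$
For $V(x)=x^2$ we have $PV\le V/4+\sigma^2$. So the chain is positive Harris
recurrent and its stationary law has a second moment. Since $R(x)\le|x|/4$,
Conditions ${\cal H}$ hold with $w\equiv1$. Laplace noise, for instance, is excluded
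in \cite{KM} by the smoothness assumption. In Case E our process attains the Fisher
bound for this noise without being told its form.

\subsection{Example 2.}
Let
$$
X_j=X_{j-1}+3\,\frac{\vt-X_{j-1}}{1+(X_{j-1}-\vt)^2}+\ve_j,\qquad\vt\in(-1,1),
$$
and $w(x)=1/(1+x^2)$. To study recurrence we may shift the state and take $\vt=0$.
With $y=S(0,x)$, the function $x^2-y^2$ is bounded, is less than $6$, and tends to
$6$ as $|x|\to\infty$.

Let $V(x)=\ln(1+x^2)$ and $z=(2y\ve_1+\ve_1^2)/(1+y^2)$. Then
$$
PV(x)-V(x)=V(y)-V(x)+\Ex z-\Ex\big(z-\ln(1+z)\big).
$$
Fatou's lemma for the last term gives
$\limsup_{|x|\to\infty}x^2(PV-V)(x)\le-6+\sigma^2-2\sigma^2$. Hence
$PV-V\le-w+C\one_{[-C,C]}$, and the chain is Harris recurrent. The same inequality
bounds the mean sum of $w$ over an excursion from $[-C,C]$, so $\mu(w)<\infty$.
Since $R\le Cw$, Conditions ${\cal H}$ hold for every $\sigma^2$.

For $\sigma^2<6$ the drift function $x^2$ shows positive recurrence. Conversely,
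suppose a stationary law exists. The increments of $2L\sqrt{L^2+X_j^2}$ are then
integrable and have mean zero. Letting $L\to\infty$, dominated convergence gives
$\sigma^2=\Ex(X_0^2-S(0,X_0)^2)<6$.

So for $\sigma^2\ge6$ this model is null recurrent and lies outside the scope of
\cite{KM,DKW,KS}. Theorems \ref{T1} and \ref{T2} apply to the same procedure on both
sides of the threshold. For $\sigma^2\ge6$ it attains the bound for known $g$ even
in Case U.

\section{Discussion}

The process \eqref{est} has a recurrent form. If $\JJ_{k-1}$ and $\JJ_k$ are
invertible and $k\in B_r$, then
$$
\vt_k^\star=\vt_{k-1}^\star+\JJ_k^{-1}Z_k\Big(b_r(e_k)-\lambda_rH_k^\TT(\vt_{k-1}^\star-\bar\vt_r)\Big).
$$
All block averages come from running sums. Thus the procedure stores $O(d^2)$ real
numbers and two integers of size $O(\ln k)$, namely $r$ and the position of $b_r$ in
the list $(\beta_i)$. Each observation needs a bounded number of evaluations of $S$,
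$\dot S$ and two trial functions. By \eqref{clt}, the matrix $\JJ_k$ gives confidence
ellipsoids without knowledge of $g$ or of the type of recurrence.

The results are asymptotic and concern bounded losses. The search through the trial
points and functions may be slow, and we make no finite-sample claim. Another score
estimator can be substituted, provided it is fixed at the start of each block,
satisfies \eqref{score} and the bounds by $K_r$, and is centered when $\kappa=0$.
Transient sequences are not covered. Neither is the linear unit root model, where
$\dot S\notin L^2(\mu)$.

\end{document}
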